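\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\hATE}{\widehat{ATE}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{LILI Clustering by Counting Cuts:\\ A Short Convergence Proof for the Estimated Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit Inferior Leaf Interval (LILI) clustering estimates the average treatment effect (ATE) by comparing instances that share a leaf in nearly all trees of a causal forest. The main theorem of Dong, Fan and Gao states that the estimate converges, both within clusters and overall. In this paper, we give an elementary proof based on counting the cuts of the forest. It takes one variance computation and one algebraic identity. It needs no honesty, independence of trees, Lipschitz continuity or monotonicity, and a sample size polynomial in the number of trees replaces an exponential one. The statement itself needs two corrections. The within-cluster claim holds at a random instance, but can fail at a prescribed point. The overall limit is a stratified effect, which the original proof equates with the causal ATE, and we show by example that the two can differ under the original hypotheses. We prove convergence to the causal ATE when splits are balanced and leaves are small, and show that neither condition can be omitted.
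\end{abstract}

\noindent\textbf{Keywords:} Causal Inference, Causal Forest, Limit Inferior Leaf Interval, Average Treatment Effect, Data-dependent Partition

\section{Introduction}
Causal inference asks how an outcome would change if a treatment were given or withheld. In observational data, treated and control instances differ in their covariates, so their outcomes can be compared only after an adjustment \citep{rr}. One of the oldest adjustments is to form groups of similar instances, compare outcomes inside each group, and average the differences to estimate the average treatment effect (ATE).

Such methods differ in where the groups come from. Subclassification cuts a covariate or the propensity score into intervals. A fixed number of intervals leaves a residual bias \citep{cochran,ld}, which disappears if their number grows at a suitable rate \citep{wzrz}. Tree-based methods learn the groups from the data. \citet{ip} match instances by random recursive partitions, and the causal forest of \citet{wa} averages comparisons made within leaves. More recently, \citet{yb} balance leaf indicators and separate sampling error from residual confounding, for forests of stumps built on an independent sample.

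LILI clustering \citep{dfg}, cited below as DFG, groups two instances when almost every tree places them in one leaf. The main theorem of DFG, their Theorem 13, is the convergence of the resulting estimate. It is reached through bounds on the diameter and the size of a cluster, a convergence theorem for estimated distribution functions, a passage from distributions to means, and a concentration bound for the cluster weights. We know of no other proof. The central difficulty is that the clusters depend on the labels being averaged. Honesty of each tree does not prevent this, because a label held out by one tree can be used to build another.

We handle this dependence by ignoring how the forest was built. A forest with few cuts divides only a small part of a fine grid fixed in advance, so averages over its clusters are controlled by averages over that grid. The contributions are the following:
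\begin{itemize}
\item We prove both limits in the theorem of DFG directly and under weaker hypotheses. The centre of the cluster is a random instance, and the overall limit is the weighted sum of cluster effects that their proof uses as the ATE (\textbf{Theorem \ref{main}});
\item We prove that this sum tends to the causal ATE when splits are balanced and leaves are small (\textbf{Theorem \ref{causal}});
\item We show that the theorem is false without these qualifications (\textbf{Proposition \ref{examples}}).
\end{itemize}

The proofs are self-contained, but the ideas behind them are classical. The closest earlier results are those of \citet{ln} and \citet{nobel} on histograms with data-dependent partitions, which also bound the error uniformly over all partitions that could occur. We replace their Vapnik--Chervonenkis bounds by the quantile bracketing familiar from the Glivenko--Cantelli theorem. Our diameter bound adapts the argument for median trees in \citet[Section 20.3]{dgl} to the splitting rules of \citet{mein} and \citet{wa}.

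Section 2 fixes the model and the tree rules. Section 3 describes LILI and the estimator, and Section 4 gives the convergence results. Section 5 contains the counterexamples, and Section 6 concludes. Proofs are collected in the appendices.

\textbf{Notation}: Bold letters are covariate vectors. We write $P$ for the law of $\X$ and $\widehat P$ for its empirical law. The symbols $\Pr$ and $E$ refer to all randomness, including that of the forest. A population quantity such as $P(A)$ is evaluated at a random set by holding the set fixed. Diameters are taken in the $\ell_1$ norm, so the diameter of a box is the sum of its side lengths. We set $0/0=0$.

\section{Preliminaries}
This section states the causal model and then the rules for growing trees.

The dataset $\mathcal D$ consists of $n$ independent copies of $(T,\X,Y)$, where $T\in\{0,1\}$ is the treatment and $Y=Y(T)$ is the observed potential outcome. As in the proofs of DFG, the data are bounded: $\X$ lies in a bounded box $\mathcal B\subset\mathbb R^d$, and $Y\in[0,1]$ after rescaling. We assume throughout:
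\begin{itemize}
\item \textit{Ignorability}: $T$ is independent of $(Y(0),Y(1))$ given $\X$;
\item \textit{Positivity}: $e_t(\x)=\Pr(T=t\mid\X=\x)>0$ for $t=0,1$.
\end{itemize}
With $m_t(\x)=E(Y\mid T=t,\X=\x)$, these give
\[
ATE=E[Y(1)-Y(0)]=\int(m_1-m_0)\,dP.
\]
For $0\le g\le1$ and $\delta>0$ we have $\int g\,dP\le\delta^{-1}\int ge_t\,dP+P(e_t<\delta)$, and the last term vanishes as $\delta\to0$ by \textit{Positivity}. Hence, for random functions $0\le g_n\le1$,
\begin{equation}\label{pos}
E\int g_ne_t\,dP\to0\quad\Longrightarrow\quad E\int g_n\,dP\to0.
\end{equation}

A tree divides $\mathcal B$ recursively by \emph{cuts}, that is, by sets of the form $\{\x:x_j\le c\}$. A forest $\Theta_K$ has $K$ trees, and $L_k(\x)\subseteq\mathcal B$ denotes the leaf of the $k$th tree that contains $\x$. DFG impose four rules.
\begin{itemize}
\item \textit{Data sampling}: Each tree has a subsample of size $s_n\to\infty$, whose indices are drawn without replacement and independently of the data.
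\item \textit{Honesty}: Within a tree, the splits and the effect estimates use separate parts of the data. By ``the subsample'' we always mean the instances on which node sizes are counted.
\item \textit{$\alpha$-regularity}: Each child node holds at least $\alpha s_n$ subsample points, where $0<\alpha\le0.2$, and each leaf holds between $l$ and $2l-1$.
\item \textit{Random-split}: Given the data, the subsample and the splits above a node, each feature has probability at least $\pi/d$ of being used to split it. Here $\pi\in(0,1)$ is fixed.
\end{itemize}
In particular, \emph{every tree has at most $1/\alpha$ leaves}. DFG further assume that the conditional distribution function $F(y\mid\x)$ of $Y$ is Lipschitz in $\x$ and strictly increasing in $y$, that continuous features have no $l$-fold ties, and that $n(\alpha/2)^K\to\infty$ as $n,K\to\infty$.

We let $K$, $\alpha$ and $l$ depend on $n$, put $J=K/\alpha$, and require only
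\begin{equation}\label{growth}
J^{(d+1)(d+2)}/n\to0.
\end{equation}
This is weaker than the growth condition of DFG. Under theirs, $(2/\alpha)^K\le n$ eventually, so $J\le n^{1/K}\log_2n=n^{o(1)}$. Condition (\ref{growth}) also holds for fixed $K$ and $\alpha$, so it covers the iterated limit in which $n\to\infty$ first.

\section{Limit Inferior Leaf Interval}
In this section, we recall LILI and the clustering algorithm, and record the property of the clusters on which the analysis rests.

\begin{definition}
The LILI of $\x$ with $K$ trees is
\[
I(\x,\Theta_K)=\bigl\{\y\in\mathcal B:\ \y\notin L_k(\x)\text{ for fewer than }\sqrt K\text{ indices }k\bigr\}.
\]
\end{definition}

DFG write the same set as a union of intersections of leaves. In the form above, their zero-one law (Theorem 5 and Corollary 6 there) reduces to the law of large numbers. We include it for completeness and do not use it later.

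\begin{proposition}\label{01}
Fix $\x,\y$ and the data sequence. Suppose that, given $\mathcal D$, the trees are independent copies of one random tree, and let $p=\liminf_n\Pr(\y\in L_1(\x)\mid\mathcal D)$. Then
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\Pr(\y\in I(\x,\Theta_K)\mid\mathcal D)=\one(p=1).
\]
\end{proposition}

The clustering algorithm repeatedly takes an unassigned instance $\x_i$ and forms the cluster
\[
C_i=I(\x_i,\Theta_K)\setminus(C_1\cup\dots\cup C_{i-1}).
\]
Once all instances are assigned, we continue with arbitrary uncovered centres until $\mathcal B$ is covered. The added clusters hold no instances and do not affect the estimate. Let $\mathcal C$ be the resulting partition, let $C(\x)$ be the cluster containing $\x$, and let $\mathcal I\subseteq\mathcal C$ consist of the clusters that hold both treated and control instances.

For $A\subseteq\mathcal B$ and $t=0,1$, define
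\[
a_t(A)=\int_Ae_t\,dP,\qquad b_t(A)=\int_Am_te_t\,dP,\qquad \mu_t(A)=\frac{b_t(A)}{a_t(A)}.
\]
Thus $a_t(A)$ and $b_t(A)$ are the expectations of $\one(T=t,\X\in A)$ and $Y\one(T=t,\X\in A)$. Let $\hat a_t(A)$ and $\hat b_t(A)$ be the corresponding averages over $\mathcal D$, and let $\hat\mu_t=\hat b_t/\hat a_t$. Both $\mu_t$ and $\hat\mu_t$ lie in $[0,1]$. The quantities studied by DFG are
\begin{gather*}
CATE(A)=\mu_1(A)-\mu_0(A),\qquad \hATE(A)=\hat\mu_1(A)-\hat\mu_0(A),\\
\hATE=\frac{\sum_{C\in\mathcal I}\widehat P(C)\,\hATE(C)}{\sum_{C\in\mathcal I}\widehat P(C)}.
\end{gather*}

The forest makes at most $K(1/\alpha-1)\le J-1$ cuts. Extended across all of $\mathcal B$, they divide it into at most $J^d$ boxes, which we call \emph{blocks}. No tree separates two points of a block. Therefore, if $A(\x)$ stands for either $I(\x,\Theta_K)$ or $C(\x)$,
\begin{equation}\label{blocks}
\text{on each block $G$, the set $A(\x)$ is one and the same union of blocks $A_G\supseteq G$.}
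\end{equation}

\section{Theoretical Analysis}
This section first treats the sampling error, which depends only on the number of cuts. It then treats the confounding left inside the clusters, which depends on their shape.

Let $\mathcal A_J$ be the class of sets that can be formed from at most $J$ cuts by unions, intersections and complements. Whatever the forest, every union of blocks belongs to $\mathcal A_J$.

\begin{lemma}\label{grid}
Let $Z\in[0,1]$ be a function of $(T,\X,Y)$, let $\nu(A)=E[Z\one(\X\in A)]$, and let $\hat\nu(A)$ be the corresponding average over $n$ independent instances. For any $J\ge1$ there is a random variable $\Delta$ such that
\[
|\hat\nu(A)-\nu(A)|\le\Delta\ \text{ for all }A\in\mathcal A_J,\qquad E\Delta\le(2^d+J)\,n^{-1/(d+2)}.
\]
\end{lemma}

The bound holds for all these sets at once, so it applies to sets chosen after seeing the labels. It is the only lemma needed for the main theorem.

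\begin{theorem}\label{main}
Suppose that every tree has at most $1/\alpha$ leaves and that (\ref{growth}) holds. The forest may otherwise depend on the data in any way.
\begin{itemize}
\item[(1)] Let $\x$ be a uniformly chosen instance of $\mathcal D$ or an independent draw from $P$. Then $I(\x,\Theta_K)$ holds both treated and control instances with probability tending to one, and
\[
\hATE(I(\x,\Theta_K))-CATE(I(\x,\Theta_K))\to0.
\]
The same is true with $C(\x)$ in place of $I(\x,\Theta_K)$.
\item[(2)] With $ATE_{\mathcal C}=\sum_{C\in\mathcal C}P(C)\,CATE(C)$,
\[
\hATE-ATE_{\mathcal C}\to0.
\]
\end{itemize}
Both limits hold in $L^1$, and hence in probability.
\end{theorem}

By part (1), the discarded clusters have vanishing total probability, so it makes no difference whether $ATE_{\mathcal C}$ is summed over $\mathcal C$ or over $\mathcal I$. The proof in DFG takes this sum to be the true ATE. With that meaning of the ATE, \textbf{Theorem \ref{main}} gives both of their limits. However, $CATE(C)$ compares two groups whose covariates may still be distributed differently inside $C$. To remove this difference we make the clusters shrink, using two more rules.
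\begin{itemize}
\item \textit{Balance}: Each child holds at least a fixed fraction $\beta>0$ of the subsample points of its parent;
\item \textit{Small leaves}: $l/s_n\to0$.
\end{itemize}
\textit{Balance} is the form that regularity takes in \citet{wa}, and \textit{Small leaves} forces $\alpha\to0$. Both are compatible with the hypotheses of DFG. For example, with continuous features one can split at medians and take $\alpha=1/\ln n$, $l=\lceil\alpha s_n\rceil$, $s_n=\lfloor0.8n\rfloor$ and $K=\lfloor\sqrt{\ln n}\rfloor$.

\begin{lemma}\label{shrink}
Under Data sampling, $\alpha$-regularity, Random-split, Balance and Small leaves, with $K\ge16$ eventually, we have $E\int\diam C(\x)\,dP(\x)\to0$.
\end{lemma}

\begin{theorem}\label{causal}
Under (\ref{growth}) and the conditions of \textbf{Lemma \ref{shrink}}, $\hATE\to E[Y(1)-Y(0)]$ in $L^1$, and hence in probability.
\end{theorem}

Neither theorem requires a density for $\X$, continuity of $m_t$, or a positive lower bound on $e_t$.

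\section{Counterexamples}
In this section, we show that the qualifications in Section 4 cannot be removed by a better proof. All three examples use one model. Let $W=w(\X)$, where $w:\mathcal B\to[0,1]$ is Lipschitz. Given $\X$, draw $T$ and $Y$ independently with
\begin{equation}\label{model}
\Pr(T=1\mid\X)=\frac{1+2W}4,\qquad F(y\mid\X)=y+W(y^2-y)\quad(0\le y\le1),
\end{equation}
and set $Y(0)=Y(1)=Y$. Then $ATE=0$. When the features are continuous, this model meets every distributional assumption of DFG.

\begin{proposition}\label{examples}
Consider model (\ref{model}) with $s_n=\lfloor0.8n\rfloor$.
\begin{itemize}
\item[(1)] Let $\X=W$ be uniform on $[0,1]$, let $\alpha$ be fixed, and let $n(\alpha/2)^K\to\infty$. Then every forest that obeys the four rules, balanced or not, has $\Pr(\hATE\ge\alpha^3/300)\to1$.
\item[(2)] There is an example satisfying the hypotheses of DFG and Small leaves in which $\Pr(\hATE\ge1/150)\to1$.
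\item[(3)] There is an example satisfying the hypotheses of DFG, and a fixed interior point $\x$ of the support, such that $I(\x,\Theta_K)$ holds no instance with probability tending to one.
\end{itemize}
\end{proposition}

By parts (1) and (2), neither \textit{Small leaves} nor \textit{Balance} can be omitted from \textbf{Theorem \ref{causal}}. In part (3) there are no labels to average, so \textbf{Theorem \ref{main}}(1) cannot be asserted at every prescribed point. Parts (1) and (3) also show that the diameter and size lemmas of DFG, their Lemmas 10 and 11, do not hold as stated.

\section{Conclusion}
The sampling error of LILI clustering vanishes because the forest makes few cuts, however those cuts are chosen. The same argument covers overlapping LILIs, the greedy assignment and the discarded clusters. Whether the limit is the causal ATE is a separate question about the shape of the leaves, and balanced splits with small leaves are sufficient. We have not optimized the exponent in (\ref{growth}), and the argument does not give sharp rates or confidence intervals.

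\appendix
\section{Proofs for Sections 3 and 4}

\begin{proof}[\textbf{Proof of Proposition \ref{01}}]
The probability in question is $\phi_K(\Pr(\y\in L_1(\x)\mid\mathcal D))$, where $\phi_K(u)=\Pr(\mathrm{Bin}(K,1-u)<\sqrt K)$. Since $\phi_K$ is continuous and nondecreasing, the inner limit is $\phi_K(p)$. We have $\phi_K(1)=1$, while $\phi_K(p)\to0$ for $p<1$ by the weak law of large numbers.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{grid}}]
Let $M=\lceil n^{1/(d+2)}\rceil$. On each axis, mark the population quantiles of orders $1/M,\dots,(M-1)/M$ of that feature. The marked points and the complementary open intervals form fewer than $2M$ pieces, and each open interval has probability at most $1/M$. Products of pieces give at most $(2M)^d$ nonrandom cells $Q$. Put $S=\sum_Q|\hat\nu(Q)-\nu(Q)|$. Since $\Var\hat\nu(Q)\le P(Q)/n$, the Cauchy--Schwarz inequality gives
\[
ES\le\sum_Q\sqrt{P(Q)/n}\le\sqrt{(2M)^d/n}\le2^dn^{-1/(d+2)}.
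\]
A cut divides at most one open interval on its axis, so the cells it divides have total probability at most $1/M$. Hence every $A\in\mathcal A_J$ lies between two unions of cells, $A^-\subseteq A\subseteq A^+$, with $P(A^+\setminus A^-)\le J/M$. Then
\[
\hat\nu(A)\le\hat\nu(A^+)\le\nu(A^+)+S\le\nu(A)+J/M+S,
\]
and $A^-$ gives the matching lower bound. Take $\Delta=S+J/M$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Apply \textbf{Lemma \ref{grid}} to $\nu=P,a_0,a_1,b_0,b_1$, and let $\Delta$ be the sum of the five bounds. By (\ref{growth}), $\varepsilon=J^d\Delta$ satisfies $E\varepsilon\to0$.

For a union of blocks $A$, put $g_t(A)=1$ if $\hat a_t(A)=0$, and $g_t(A)=|\hat\mu_t(A)-\mu_t(A)|$ otherwise. Then
\[
a_t(A)\,g_t(A)\le2\Delta.
\]
In the first case this holds because $a_t(A)\le\Delta$. In the second it follows from the identity
\[
a_t(\hat\mu_t-\mu_t)=(a_t-\hat a_t)\hat\mu_t+(\hat b_t-b_t).
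\]
Let $A(\x)$ be $I(\x,\Theta_K)$ or $C(\x)$. Summing over the blocks and using (\ref{blocks}),
\[
\int g_t(A(\x))\,e_t(\x)\,dP=\sum_Ga_t(G)\,g_t(A_G)\le\sum_Ga_t(A_G)\,g_t(A_G)\le2\varepsilon.
\]
By (\ref{pos}), $g=g_0+g_1$ therefore satisfies $E\int g(A(\x))\,dP\to0$. The same holds with $\widehat P$ in place of $P$, because the integrand is constant on blocks and $\sum_G|\widehat P(G)-P(G)|\le\varepsilon$. Now $g(A)\ge|\hATE(A)-CATE(A)|$ always, and $g(A)\ge1$ if $A$ lacks one of the two groups. This proves (1).

For (2), let $r$ be the fraction of instances in discarded clusters, so that $r\le\int g(C(\x))\,d\widehat P$. All effects lie in $[-1,1]$, so $\hATE$ is within $2r$ of $\sum_{C\in\mathcal C}\widehat P(C)\hATE(C)$. In this sum, replace $\hATE(C)$ by $CATE(C)$, and then $\widehat P(C)$ by $P(C)$. We obtain
\[
|\hATE-ATE_{\mathcal C}|\le2r+\int g(C(\x))\,d\widehat P+\varepsilon,
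\]
and each term on the right has expectation tending to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{shrink}}]
Two points of one cluster lie in a common LILI, so they share a leaf in more than $K-2\sqrt K\ge K/2$ trees. Thus $\|\y-\x\|_1\le\frac2K\sum_k\diam L_k(\x)$ for $\y\in C(\x)$, and $\diam C(\x)\le\frac4K\sum_k\diam L_k(\x)$. It suffices to treat a single tree, with a bound that does not depend on $k$.

Fix $h\ge1$. For large $n$ we have $\beta^hs_n\ge2l$, so no node of depth at most $h$ is a leaf. Let $\widetilde P$ be the empirical law of the subsample, and put $V_i=\sum_R\widetilde P(R)\diam R$, summed over the nodes of depth $i\le h$. Suppose a split of $R$ divides one side into lengths $u$ and $v$. The children have diameters $\diam R-v$ and $\diam R-u$, and each has mass at least $\beta\widetilde P(R)$. The sum therefore drops by at least $\beta\widetilde P(R)(u+v)$. By \textit{Random-split}, the length $u+v$ of the chosen side has conditional mean at least $(\pi/d)\diam R$. Hence $EV_{i+1}\le(1-\beta\pi/d)EV_i$ for $i<h$.

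The $2^h$ nodes of depth $h$ belong to $\mathcal A_h$, and every leaf lies in one of them. \textbf{Lemma \ref{grid}}, applied to the subsample with $Z=1$, lets us replace $\widetilde P$ by $P$ in $V_h$:
\[
E\int\diam L_k(\x)\,dP\le\Bigl[(1-\beta\pi/d)^h+2^h(2^d+h)\,s_n^{-1/(d+2)}\Bigr]\diam\mathcal B.
\]
Let $n\to\infty$ and then $h\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{causal}}]
Let $\varphi$ be a function on $\mathcal B$ with Lipschitz constant $\lambda$. If $P(C)>0$, then $\mu_t(C)$ is the average of $m_t$ over $C$ with respect to $e_t\,dP$. So, for $\x\in C$,
\[
|\mu_t(C)-m_t(\x)|\le\frac1{a_t(C)}\int_C|m_t-\varphi|\,e_t\,dP+\lambda\diam C+|\varphi(\x)-m_t(\x)|.
\]
Integrating against $e_t\,dP$ and summing over the clusters gives
\[
\int|\mu_t(C(\x))-m_t(\x)|\,e_t(\x)\,dP\le2\int|m_t-\varphi|\,dP+\lambda\int\diam C(\x)\,dP.
\]
The last term tends to zero in mean by \textbf{Lemma \ref{shrink}}. The term before it can be made arbitrarily small, since Lipschitz functions are dense in $L^1(P)$. By (\ref{pos}), $E\int|\mu_t(C(\x))-m_t(\x)|\,dP\to0$ for $t=0,1$. As $ATE_{\mathcal C}=\int[\mu_1(C(\x))-\mu_0(C(\x))]\,dP$, it follows that $E|ATE_{\mathcal C}-ATE|\to0$. Now apply \textbf{Theorem \ref{main}}(2).
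\end{proof}

\section{Verification of the Counterexamples}

\begin{proof}[\textbf{Proof of Proposition \ref{examples}}]
In model (\ref{model}), $E(Y\mid\X)=1/2+W/6$. Conditionally on $\X\in C$, we therefore have $\Cov(Y,T\mid C)=\Var(W\mid C)/12$ and $\Var(T\mid C)\le1/4$. Since $CATE(C)=\Cov(Y,T\mid C)/\Var(T\mid C)$,
\begin{equation}\label{bias}
ATE_{\mathcal C}\ge\frac13\sum_{C\in\mathcal C}P(C)\Var(W\mid C)=\frac13\sum_{C\in\mathcal C}\min_c\int_C(w-c)^2\,dP.
\end{equation}

For (1), the growth condition gives $K=O(\ln n)$, so (\ref{growth}) holds. A cut at a value $c\le\alpha/2$ requires $\alpha s_n$ subsample points in $[0,\alpha/2]$. By Chebyshev's inequality, the probability that some tree has so many is at most $2K/(\alpha s_n)\to0$. Otherwise $[0,\alpha/2]$ lies in one cluster, and (\ref{bias}) gives $ATE_{\mathcal C}\ge(\alpha/2)^3/36=\alpha^3/288$. \textbf{Theorem \ref{main}}(2) finishes the argument. Balanced forests obeying the rules exist: take $l=\lceil\alpha s_n\rceil$ and split every node with at least $2l$ points at its median.

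In (2) and (3), let $K=\lfloor\sqrt{\ln n}\rfloor$ and $l=\lceil\alpha s_n\rceil$, and split a node whenever it holds at least $2l$ points. The splits use only the covariates of the subsample, so the trees are honest.

For (2), let $\alpha=1/\ln n$, so that $n(\alpha/2)^K\to\infty$ and $l/s_n\to0$. Let $\X$ be uniform on $U=[0,1]\times[2,3]$ with probability $1/4$, and uniform on $U'=[2,3]\times[0,1]$ otherwise. Let $w(\x)$ be the distance from $x_2$ to $[1,2]$. At each split, choose a feature by a fair coin and cut at its $l$th smallest value in the node. The lower child has $l$ points and is a leaf.

Consider the first $\lfloor0.6s_n/l\rfloor$ splits of a tree. By Chebyshev's inequality, except with probability $O(\alpha)$, the subsample has at most $0.27s_n$ points in $U$, and at least $0.28s_n/l$ of these splits use the first feature. Since $K\alpha\to0$, this holds in all trees with probability tending to one. At least $0.13s_n\ge l$ points of $U'$ then remain throughout these splits, so the cuts on the second feature fall in $[0,1]$ and do not divide $U$. The cuts on the first feature remove more points than $U$ holds. One of them therefore falls in $[2,3]$, and no node split after it meets $U$.

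It follows that the leaves of a point of $U$, and hence its cluster, depend only on $x_1$. So $W$ is uniform on $[0,1]$ given $\X\in C\cap U$, whenever this event has positive probability. By (\ref{bias}), $ATE_{\mathcal C}\ge P(U)/36=1/144$, and \textbf{Theorem \ref{main}}(2) applies again.

For (3), let $\X=W$ be uniform on $[0,1]$, and take $\alpha=0.2$ and $\x=1/2$. Cut the root of the $k$th tree at $1/2+(-1)^kk/n^2$, and cut all other nodes at medians. If a root cut would violate $\alpha$-regularity, use the median there too; the probability that this happens in some tree is $O(K/n)$. Otherwise, any point farther than $K/n^2$ from $1/2$ is separated from $1/2$ by at least $\lfloor K/2\rfloor$ trees, and $\lfloor K/2\rfloor\ge\sqrt K$ for $K\ge6$. Hence $I(\x,\Theta_K)\subseteq[1/2-K/n^2,\,1/2+K/n^2]$. This interval holds an instance with probability at most $2K/n\to0$.
\end{proof}

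\end{document}
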